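# Loss of Strong Convergence in the Hybrid Projection-Proximal Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid projection-proximal point algorithm of Solodov and Svaiter keeps the weak and the linear convergence of the exact proximal point method under a fixed relative error tolerance. We show that it need not keep strong convergence. For every fixed tolerance in $(0,1)$ there are nonincreasing regularization parameters and a firmly nonexpansive operator on $\ell^2$ such that the exact method converges strongly from every starting point, while some hybrid sequence converges only weakly. For bounded regularization parameters and tolerances $\sigma_i$ bounded away from one, we give a necessary and sufficient condition under which strong convergence of the exact method, from all starting points and indices, passes to the hybrid method for every maximal monotone operator. This condition holds for all bounded parameters if and only if $\sum\sigma_i^2<\infty$. For subdifferentials of convex functions it is not needed.

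*Keywords:* Maximal monotone operators, proximal point methods, relative errors, strong convergence

*2020 Mathematics Subject Classification:* 47H05, 47J25, 90C25

## 1. Introduction

Let $T$ be a maximal monotone operator on a real Hilbert space $\mathcal H$, and suppose that the inclusion

$$0\in T(x) \tag{1.1}$$

has a solution. Given regularization parameters $\mu_i>0$, the exact proximal point method is

$$z^{i+1}=(I+\lambda_iT)^{-1}z^i,\qquad \lambda_i:=1/\mu_i. \tag{1.2}$$

Rockafellar [13] allowed relative errors in (1.2) with summable tolerances, and Han and He [8] allowed square summable ones. Solodov and Svaiter [14] found that the tolerance need not tend to zero if each step ends with a projection. We state their method with a tolerance that may depend on the iteration.

**Algorithm 1.1.** *Start from any $x^0\in\mathcal H$. At iteration $i$, take $y^i$ and $v^i\in T(y^i)$ with*

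$$\|v^i+\mu_i(y^i-x^i)\|\le\sigma_i\max\{\|v^i\|,\mu_i\|y^i-x^i\|\}. \tag{1.3}$$

*If $v^i=0$, then $x^i=y^i$ solves (1.1) and the algorithm ends. If not, set*

$$x^{i+1}=x^i-\frac{\langle v^i,x^i-y^i\rangle}{\|v^i\|^2}\,v^i. \tag{1.4}$$

A finite sequence is regarded as convergent. Throughout the paper we assume that

$$0<\mu_i\le\bar\mu<\infty,\qquad 0\le\sigma_i\le\bar\sigma<1. \tag{1.5}$$

Under (1.5) the iterates converge weakly to a solution, and they converge linearly if $T^{-1}$ is Lipschitz continuous at zero [14, Theorems 2.2 and 2.4]. On this basis, [14] describes the algorithm as keeping all the convergence properties of (1.2). We determine how far this extends to convergence in norm.

The exact method does not always converge strongly [7], and a modification which does was given in [16]. Still, (1.2) converges strongly for many operators without any error bound, for instance for odd ones (see [12]). By nonexpansiveness of the resolvent, Rockafellar's summable errors never destroy this property. The question is whether the errors (1.3) can.

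To make this precise, let $h=\{h_i\}$ be a sequence of positive steps. An *$h$-orbit* is a sequence $\{z^i\}_{i\ge n}$ with $z^{i+1}=(I+h_iT)^{-1}z^i$, where $n\ge0$ and $z^n\in\mathcal H$ are arbitrary. We call $T$ *$h$-strong* if all its $h$-orbits converge strongly. We say that Algorithm 1.1, with given $\{\mu_i\}$ and $\{\sigma_i\}$, *preserves strong convergence* if all the sequences it generates converge strongly for every $\lambda$-strong $T$ on every Hilbert space.

The closest earlier results that we know of compare (1.2) with the semigroup generated by $-T$. They are due to Passty [11] and to Sugimoto and Koizumi [17] for square summable steps, and to Güler [7] for subdifferentials. We use their principle that a sequence converges if its tails are uniformly approximated by convergent orbits (see also [10, 1], and [12] for a survey). The results themselves do not settle our question, since (1.5) excludes square summable steps and the errors in (1.3) need not be summable.

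Put $t_n=\sum_{i<n}\lambda_i$ and $J_i=[t_i,t_{i+1})$. Writing $|\cdot|$ for length, define

$$V(t)=\Big(\sum_i|J_i\cap[0,t]|^2\Big)^{1/2},\qquad D(t)=\sum_i\sigma_i\,|J_i\cap[0,t]|.$$

Thus $V(t_n)^2=\sum_{i<n}\mu_i^{-2}$ and $D(t_n)=\sum_{i<n}\sigma_i\mu_i^{-1}$. Our main result (Theorems 2.5 and 2.6) is that, under (1.5), *Algorithm 1.1 preserves strong convergence if and only if*

$$\sup_{t>0}\frac{V(t+D(t))}{V(t)}<\infty. \tag{1.6}$$

This holds for all bounded $\{\mu_i\}$ exactly when $\sum\sigma_i^2<\infty$ (Corollary 2.7). So if strong convergence is to be kept for all operators and all such parameters, the projection allows no relaxation beyond square summable tolerances.

The reason for (1.6) is as follows. Up to harmless perturbations, a hybrid step is an exact step whose length differs from $\lambda_i$ by an amount of order at most $\sigma_i\lambda_i$. By time $t$, the hybrid method can therefore be ahead of the exact one by $D(t)$. On the other hand, an exact orbit has speed $O(1/V(t))$ at time $t$. Now consider an operator which carries points along a curve on the unit sphere, and slows down at prescribed places. If (1.6) fails, the hybrid method can reach each of these places before $V$ grows. The exact method arrives too late, and can reduce its speed only by approaching the origin.

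Slow motion along a weakly null path is the classical device of Genel and Lindenstrauss [6], Baillon [2] and Hundal [9]; see [3] for a recent resolvent iteration that converges only weakly. As in [6], we define our operator by extension from one path. The additional difficulty here is that *every* exact orbit of the same operator has to converge strongly.

Condition (1.6) can fail for simple parameters. Let $\sigma_i=\sigma\in(0,1)$, $\mu_0=\mu_1=1$, and

$$\mu_i=1/N\quad\text{for }N\le i<N^2,\qquad N=2,4,16,256,\dots$$

These parameters are nonincreasing, and $i^{-1}\le\mu_i\le i^{-1/2}$ for $i\ge1$. At $t=t_{N^2}$ we have $t\ge N^3/2$ and $V(t)^2\le N^4$. The next $N/2$ steps have length $N^2$ and fit into $[t,2t]$, so $V(2t)^2\ge N^5/2$. Hence $V(2t)/V(t)$ is unbounded, and so is $V((1+\sigma)t)/V(t)$. Strong convergence can thus be lost however small $\sigma$ is.

## 2. Convergence Analysis

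The functions $V$ and $D$ are nondecreasing, vanish at zero, and are Lipschitz continuous with constants $1$ and $\bar\sigma$, respectively. By (1.5), $V(t)\to\infty$. For a step sequence $h$ we write $s_n=\sum_{i<n}h_i$ and $I_i=[s_i,s_{i+1})$. We call $h$ *admissible* if

$$(1-\sigma_i)\lambda_i\le h_i\le\lambda_i/(1-\sigma_i)\quad\text{for all }i.$$

The first lemma collects standard estimates [5, 7] in the form that we need.

**Lemma 2.1.** *Let $\{z^i\}_{i\ge n}$ be an $h$-orbit, let $\bar x$ solve (1.1), and let $R=\|z^n-\bar x\|$. Put $w^i=(z^i-z^{i+1})/h_i\in T(z^{i+1})$, and put $a_i=\|w^{\max\{i,n\}}\|$ for $i\ge0$. Then $\|w^i\|\le\|w\|$ for all $w\in T(z^i)$, so that $\{a_i\}$ is nonincreasing. Moreover,*

$$\|z^{i+1}-\bar x\|^2\le\|z^i-\bar x\|^2-\|z^i-z^{i+1}\|^2, \tag{2.1}$$

$$\sum_{i\ge0}h_i^2a_i^2\le a_n^2\sum_{i<n}h_i^2+R^2. \tag{2.2}$$

*If $T=\partial f$ with $f$ proper, lower semicontinuous and convex, then also*

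$$\sum_{i\ge0}(s_{i+1}^2-s_i^2)a_i^2\le4s_n^2a_n^2+2R^2. \tag{2.3}$$

**Proof.** For $w\in T(z^i)$, monotonicity gives $\langle w-w^i,w^i\rangle\ge0$, which proves the first assertion. The identity

$$\|z^i-\bar x\|^2-\|z^{i+1}-\bar x\|^2=h_i^2a_i^2+2h_i\langle w^i,z^{i+1}-\bar x\rangle$$

yields (2.1), and summation yields (2.2).

If $T=\partial f$, then $\langle w^i,z^{i+1}-\bar x\rangle\ge f(z^{i+1})-f(\bar x)$ and $f(z^i)-f(z^{i+1})\ge h_ia_i^2$. Put $E_n=R^2$ and $E_i=\|z^i-\bar x\|^2+2(s_i-s_n)(f(z^i)-f(\bar x))$ for $i>n$. Then

$$E_i-E_{i+1}\ge\big(h_i^2+2(s_i-s_n)h_i\big)a_i^2=\int_{I_i}2(t-s_n)a_i^2\,dt.$$

The left side of (2.3) equals $\sum_i\int_{I_i}2ta_i^2\,dt$. The times $t\le2s_n$ contribute at most $4s_n^2a_n^2$. The other times satisfy $t\le2(t-s_n)$ and so contribute at most $2R^2$. □

The next two lemmas reduce the study of Algorithm 1.1 to that of exact orbits with admissible steps.

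**Lemma 2.2.** *Let $T$ be $h$-strong. Suppose that, from some index on,*

$$x^{i+1}=x^i-h_iv^i,\qquad v^i\in T(x^{i+1}+e^i),\qquad\sum_i\|e^i\|^2<\infty. \tag{2.4}$$

*Then $\{x^i\}$ converges strongly.*

**Proof.** For large $n$, let $\{z^i\}_{i\ge n}$ be the $h$-orbit with $z^n=x^n$, and put $p^i=x^i-z^i$. Monotonicity gives $\langle p^i-p^{i+1},p^{i+1}+e^i\rangle\ge0$. Hence

$$\|p^{i+1}\|^2\le\|p^i\|^2+2\langle p^i-p^{i+1},e^i\rangle-\|p^i-p^{i+1}\|^2\le\|p^i\|^2+\|e^i\|^2.$$

Thus $\{x^i\}_{i\ge n}$ stays within $(\sum_{i\ge n}\|e^i\|^2)^{1/2}$ of a strongly convergent sequence. As $n$ is arbitrary, $\{x^i\}$ is Cauchy. □

**Lemma 2.3.** *Every infinite sequence generated by Algorithm 1.1 satisfies (2.4) for some admissible $h$. Conversely, if $h$ is admissible, then every $h$-orbit $\{x^i\}_{i\ge0}$ that contains no solution can be generated by Algorithm 1.1.*

**Proof.** Put $d^i=\mu_i(x^i-y^i)$ and $M=\max\{\|v^i\|,\|d^i\|\}$. Then (1.3) reads $\|v^i-d^i\|\le\sigma_iM$, and therefore

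$$\min\{\|v^i\|,\|d^i\|\}\ge(1-\sigma_i)M,\qquad\langle v^i,d^i\rangle\ge(1-\sigma_i)M^2. \tag{2.5}$$

So the steps $h_i=\lambda_i\langle v^i,d^i\rangle/\|v^i\|^2$ of (1.4) are admissible. Let $e^i=y^i-x^{i+1}$. Since $x^{i+1}$ is the projection of $x^i$ onto a hyperplane through $y^i$,

$$\|e^i\|\le\lambda_i\|d^i\|\le(1-\bar\sigma)^{-2}\|x^{i+1}-x^i\|.$$

The right side is square summable, because $\|x^{i+1}-x^i\|^2\le\|x^i-\bar x\|^2-\|x^{i+1}-\bar x\|^2$ for every solution $\bar x$ [14, (2.5)].

For the converse take $y^i=x^{i+1}$ and $v^i=(x^i-x^{i+1})/h_i$. Then (1.4) holds, and (1.3) becomes $|1-h_i/\lambda_i|\le\sigma_i\max\{1,h_i/\lambda_i\}$, which is admissibility. □

We turn to the example. Suppose that (1.6) fails and that $\mathcal H$ is infinite-dimensional. The ratio $V(t+D(t)/3)/V(t)$ is then unbounded too, since three applications of a bound on it would give (1.6). It is bounded on every interval $(0,t]$. Whenever it is at least $4^m$, the Lipschitz property of $V$ gives $D(t)/3\ge(4^m-1)V(t)$. We can therefore choose $0<\tau_1<\tau_2<\cdots$ so that, with

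$$D_m=D(\tau_m),\qquad\beta_0=0,\qquad\beta_m=\tau_m+D_m,$$

we have

$$V(\tau_m+D_m/3)\ge4^mV(\tau_m),\qquad D_m\ge3\beta_{m-1}. \tag{2.6}$$

The numbers $\omega_m=2^{-m-2}/V(\tau_m)$ decrease, and

$$\omega_mV(\tau_m+D_m/3)\ge2^{m-2},\qquad\omega_mD_m\to\infty. \tag{2.7}$$

Let $\omega(t)=\omega_m$ on $[\beta_{m-1},\beta_m)$, and let $S(t)=\int_0^t\omega$. Since $\beta_m-\beta_{m-1}\ge2D_m/3$, the function $S$ is an increasing bijection of $[0,\infty)$.

Take a smooth curve $\gamma$ in $\mathcal H$ with

$$\langle\gamma(s),\gamma(s')\rangle=e^{-(s-s')^2/2}.$$

For example, let $\gamma(s)$ be the function $\xi\mapsto(2/\pi)^{1/4}e^{-(\xi-s)^2}$ in an isometric copy of $L^2(\mathbb R)$. Then $\|\gamma\|=\|\gamma'\|=1$ and $\langle\gamma,\gamma'\rangle=0$. Put $u(t)=\gamma(S(t))$, and let $u'(t)=\omega(t)\gamma'(S(t))$ be its right derivative. For $t>r$ and $\Delta=S(t)-S(r)$,

$$\langle u'(t)-u'(r),u(t)-u(r)\rangle=(\omega(t)-\omega(r))\,\Delta e^{-\Delta^2/2}\le0.$$

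So the pairs $(u(t),-u'(t))$, $t\ge0$, together with $(0,0)$, form a monotone set.

Every monotone operator on a Hilbert space has a maximal monotone extension whose domain lies in the closed convex hull of the original domain [4, Corollaire 2.1]. Let $T_0$ be such an extension of our set. Its domain is contained in

$$B=\overline{\operatorname{conv}}\,\big(\{0\}\cup\{u(t)\mid t\ge0\}\big),$$

which is a subset of the unit ball. By monotonicity,

$$\langle u'(r),z\rangle\ge\langle w,u(r)-z\rangle\qquad\text{for all }w\in T_0(z),\ r\ge0. \tag{2.8}$$

**Lemma 2.4.** *The operator $T_0$ has the following properties.*

(i) *Let $z\in\mathcal H$, $t\ge0$, $\alpha>0$ and $z^+=(I+\alpha T_0)^{-1}z$. Put $\delta=\|z-z^+\|$ and $\theta=\min\{2,S(t+\alpha)-S(t)\}$. Then*

$$\langle z^+,u(t+\alpha)\rangle\ge\langle z,u(t)\rangle-\tfrac12\big(\|z\|^2-\|z^+\|^2\big)+\tfrac12\delta^2-\theta\delta, \tag{2.9}$$

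$$\|z^+-u(t+\alpha)\|^2\le\|z-u(t)\|^2+\theta^2. \tag{2.10}$$

(ii) *Let $\eta>0$, $L=6/\eta$ and $c=\eta^2/24$. If $w\in T_0(z)$, $\langle z,u(t)\rangle\ge\eta$ and $S(t)+L\le S(\beta_m)$, then $\|w\|\ge c\,\omega_m$.*

**Proof.** (i) For $r\in[t,t+\alpha]$ we have $\|u(r)-u(t)\|\le\theta$. Apply (2.8) to $(z-z^+)/\alpha\in T_0(z^+)$ and integrate over this interval to obtain

$$\langle u(t+\alpha)-u(t),z^+\rangle\ge\langle z-z^+,u(t)-z^+\rangle-\theta\delta.$$

Since $2\langle z-z^+,z^+\rangle=\|z\|^2-\|z^+\|^2-\delta^2$, this is (2.9). Inequality (2.10) follows from (2.9), $\|u\|=1$ and $2\theta\delta-\delta^2\le\theta^2$.

(ii) Let $g(s)=\langle z,\gamma(s)\rangle$. The integral of $g$ over any bounded interval is at most $\sqrt{2\pi}<3$. Indeed, this is true when $z$ is $0$ or a point of the curve, and hence for all $z\in B$. So $g\le3/L=\eta/2$ somewhere in $(S(t),S(t)+L]$, whereas $g(S(t))\ge\eta$. By the mean value theorem there is $r\in(t,\beta_m)$ with $g'(S(r))\le-\eta/(2L)=-2c$. Now (2.8) gives

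$$2\|w\|\ge\langle w,z-u(r)\rangle\ge-\omega(r)\,g'(S(r))\ge2c\,\omega_m.\qquad\square$$

**Theorem 2.5.** *Assume (1.5), suppose that (1.6) fails, and let $\mathcal H$ be infinite-dimensional. Then there is a firmly nonexpansive (hence maximal monotone) operator $T:\mathcal H\to\mathcal H$, whose only zero is $0$, such that:*

(i) *The exact method (1.2) converges strongly from every starting point and every starting index.*

(ii) *Some sequence generated by Algorithm 1.1 converges weakly, but not strongly.*

**Proof.** We first establish (i) and (ii) for $T_0$, and then regularize.

*Step 1: the hybrid sequence.* The steps $h_i=(1+\sigma_i)\lambda_i$ are admissible, and $s_i=t_i+D(t_i)$. Let $\{x^i\}$ be the $h$-orbit of $T_0$ with $x^0=u(0)$. The map $t\mapsto t+D(t)$ takes $J_i$ onto $I_i$ and $\tau_m$ to $\beta_m$. Hence

$$S(s_{i+1})-S(s_i)\le\sum_m\omega_m\,|I_i\cap[0,\beta_m]|\le2\sum_m\omega_m\,|J_i\cap[0,\tau_m]|.$$

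By Minkowski's inequality, these numbers have $\ell^2$ norm at most $2\sum_m\omega_mV(\tau_m)=1/2$. Then (2.10) gives $\|x^i-u(s_i)\|\le1/2$, so that

$$\|x^i\|\ge1/2\quad\text{for all }i. \tag{2.11}$$

*Step 2: every $\lambda$-orbit of $T_0$ tends to $0$.* Let $\{z^i\}$ be such an orbit, with $w^i$ as in Lemma 2.1. By (2.1), $\|z^i\|$ decreases to a limit $\rho$. Suppose that $\rho>0$. Take $\eta=\rho^2/4$, and take $L$ and $c$ as in Lemma 2.4(ii). Put $\delta_i=\lambda_i\|w^i\|$ and $\epsilon_n=\|z^n\|^2-\rho^2$. By (2.1), (2.2) and the monotonicity of $\|w^i\|$, there is a constant $A$ with

$$\sum_{i\ge n}\delta_i^2\le\epsilon_n\to0,\qquad\|w^i\|\,V(t_{i+1})\le A. \tag{2.12}$$

In particular, $w^i\to0$.

After the first step the orbit lies in $B$, so $\sup_t\langle z^n,u(t)\rangle\ge\|z^n\|^2\ge4\eta$. For each large $n$, choose $r=r(n)$ with $\langle z^n,u(r)\rangle\ge3\eta$, and define $m=m(n)$ by $r\in[\beta_{m-1},\beta_m)$. Since $w^{n-1}\in T_0(z^n)$ tends to zero, Lemma 2.4(ii) shows that $m(n)\to\infty$. Using (2.7), fix $n$ so large that

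$$\Big(\frac12+\frac1c\Big)\epsilon_n+(L+2)\sqrt{\epsilon_n}\le\eta,\qquad\omega_{m+1}D_{m+1}\ge3L,\qquad c\,2^{m-1}>A. \tag{2.13}$$

Note that $\delta_i\le\sqrt{\epsilon_n}\le\eta$ for $i\ge n$.

Put $r_i=r+t_i-t_n$ for $i\ge n$. Let $p$ be the first index $p\ge n$ with $t_{p+1}\ge\tau_{m+1}+D_{m+1}/3$. Then $t_p-t_n\le\tau_{m+1}+D_{m+1}/3$, and $r<\beta_m\le D_{m+1}/3$ by (2.6). Hence $r_p\le\beta_{m+1}-D_{m+1}/3$, and the second inequality in (2.13) gives

$$S(r_i)+L\le S(\beta_{m+1})\qquad\text{for }n\le i\le p. \tag{2.14}$$

We claim that

$$\langle z^k,u(r_k)\rangle\ge2\eta\qquad\text{for }n\le k\le p. \tag{2.15}$$

This holds for $k=n$. Let $n<k\le p$, and assume it for the indices $n\le i<k$. For these indices $\langle z^{i+1},u(r_i)\rangle\ge2\eta-\delta_i\ge\eta$. Put $\theta_i=\min\{2,S(r_{i+1})-S(r_i)\}$, and divide the indices into three groups.

- If $S(r_i)+L\le S(\beta_m)$, then $\|w^i\|\ge c\,\omega_m$ by Lemma 2.4(ii). As $r_i\ge\beta_{m-1}$, we get $\theta_i\le\lambda_i\omega_m\le\delta_i/c$.
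- If $r_i\ge\beta_m$, then (2.14) allows the same argument with $m+1$ in place of $m$. Again $\theta_i\le\delta_i/c$.
- The remaining indices are consecutive and satisfy $S(\beta_m)-L<S(r_i)<S(\beta_m)$. Their $\theta_i$ add up to at most $L+2$.

Summing (2.9) over $n\le i<k$, and using (2.12) and (2.13), we obtain

$$\langle z^k,u(r_k)\rangle\ge3\eta-\frac{\epsilon_n}2-\frac{\epsilon_n}c-(L+2)\sqrt{\epsilon_n}\ge2\eta.$$

This proves (2.15).

It follows that $\langle z^{p+1},u(r_p)\rangle\ge\eta$. By (2.14) and Lemma 2.4(ii), $\|w^p\|\ge c\,\omega_{m+1}$. Then (2.12) and (2.7) give

$$A\ge\|w^p\|\,V(t_{p+1})\ge c\,\omega_{m+1}V(\tau_{m+1}+D_{m+1}/3)\ge c\,2^{m-1},$$

contrary to (2.13). Hence $\rho=0$.

Every zero of $T_0$ gives a constant orbit, so $0$ is the only zero. By Lemma 2.3 and [14, Theorem 2.2], the sequence of Step 1 converges weakly to $0$. By (2.11), it does not converge strongly.

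*Step 3: regularization.* Let $T=I-(I+T_0)^{-1}$. This operator is firmly nonexpansive, and

$$v=T(y)\iff v\in T_0(y-v).$$

In particular, its only zero is $0$. A $\lambda$-orbit of $T$ satisfies $w^i\in T_0(z^{i+1}-w^i)$, and $\sum\|w^i\|^2<\infty$ by (2.2) and (1.5). Lemma 2.2, applied to $T_0$, proves (i).

The sequence of Step 1 satisfies $v^i=T(x^{i+1}+v^i)$, where $v^i=(x^i-x^{i+1})/h_i$, and likewise $\sum\|v^i\|^2<\infty$. If $T$ were $h$-strong, Lemma 2.2 would make this sequence strongly convergent. So some $h$-orbit of $T$ does not converge strongly. The resolvents of $T$ are onto, so this orbit can be extended back to index $0$. By Lemma 2.3 it is generated by Algorithm 1.1, and by [14, Theorem 2.2] it converges weakly. □

We now show that there is no such example when (1.6) holds, and that there is never one among subdifferentials.

**Theorem 2.6.** *Assume (1.5), and let $T$ be a $\lambda$-strong maximal monotone operator with a zero. Suppose that*

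(a) *condition (1.6) holds, or*

(b) *$T$ is the subdifferential of a proper lower semicontinuous convex function.*

*Then $T$ is $h$-strong for every admissible $h$, and every sequence generated by Algorithm 1.1 converges strongly.*

**Proof.** By Lemmas 2.2 and 2.3, it suffices to prove the first assertion. Fix an admissible $h$ and an integer $K\ge1/(1-\bar\sigma)$. Then

$$\lambda_j/K\le h_j\le K\lambda_j,\qquad t_j-D(t_j)\le s_j\le t_j+KD(t_j). \tag{2.16}$$

Let $U=V$ in case (a), and $U(t)=t$ in case (b). In both cases $U\ge V$, and $U(t+D(t))\le C_0U(t)$ for some $C_0$. Put

$$W_n=U(t_n)^2,\qquad\ell_j=\min\{\lambda_j,D(t_j)\}.$$

Below, $C$ denotes constants that depend only on $K$ and $C_0$.

*Step 1: comparison of the two partitions.* We claim that

$$\text{if }t_j<s_n\text{ or }s_j<t_n,\quad\text{then}\quad W_j\le CW_n\ \text{ and }\ \sum_{i\le j}\ell_i^2\le CW_n. \tag{2.17}$$

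Either hypothesis implies $t_j\le t_n+KD(t_n)$. For the first one this is (2.16). For the second we may assume $j>n$, and then it follows from

$$t_j-t_n<D(t_j)\le D(t_n)+\bar\sigma(t_j-t_n).$$

Applying the bound on $U$ a total of $K$ times, we get $U(t_j)\le C_0^KU(t_n)$. Finally, $\sum_{i\le j}\ell_i^2\le V(t_j+D(t_j))^2\le C_0^2W_j$. This proves (2.17).

For a nonincreasing nonnegative sequence $a$, define

$$Q(a)=\sum_{i\ge0}(W_{i+1}-W_i)a_i^2.$$

Let $\hat a$ be either the step function equal to $a_i$ on each $I_i$, or the one equal to $a_i$ on each $J_i$. We claim that

$$\sum_j\Big(\int_{I_j}\hat a\Big)^2+\sum_j\Big(\int_{J_j}\hat a\Big)^2\le CQ(a). \tag{2.18}$$

We may assume that $Q(a)<\infty$, so that $a_i\to0$. Suppose first that $\hat a=a_i$ on $I_i$. Since $\lambda_j^2\le W_{j+1}-W_j$, the first sum is at most $K^2Q(a)$. By (2.16), the part of $J_j$ to the left of $s_j$ has length at most $K\ell_j$. On the rest of $J_j$ we have $\hat a\le a_j$. Therefore

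$$\int_{J_j}\hat a\le K\ell_j\,\hat a(t_j)+K\lambda_ja_j.$$

Moreover, by (2.17),

$$\sum_j\ell_j^2\,\hat a(t_j)^2=\sum_{n\ge1}(a_{n-1}^2-a_n^2)\sum_{j:\,t_j<s_n}\ell_j^2\le C\sum_{n\ge1}(a_{n-1}^2-a_n^2)W_n=CQ(a).$$

This gives (2.18). If instead $\hat a=a_i$ on $J_i$, note that the part of $I_j$ to the left of $t_j$ also has length at most $K\ell_j$. The same proof then applies with the two partitions interchanged.

*Step 2: comparison of the orbits.* Let $\{x^k\}$ be an $h$-orbit, let $v^k=(x^k-x^{k+1})/h_k$, and let $a$ be the sequence associated with it in Lemma 2.1. By (2.16), together with (2.2) in case (a) or (2.3) in case (b), we have $Q(a)<\infty$.

For large $n$, define $i=i(n)$ by $t_n\in I_i$. Let $\{z^j\}_{j\ge n}$ be the $\lambda$-orbit with $z^n=x^{i+1}$. Put $w^j=(z^j-z^{j+1})/\lambda_j$ and $b_j=\|w^{\max\{j,n\}}\|$. Since $v^i\in T(z^n)$, Lemma 2.1 gives $b_n\le a_i$. Since $t_n<s_{i+1}$, (2.17) gives

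$$W_nb_n^2\le CW_{i+1}a_i^2\le CQ(a).$$

By (2.2) or (2.3), $Q(b)\le4W_nb_n^2+2\|x^{i+1}-\bar x\|^2$. Hence $Q(b)$ is bounded independently of $n$.

Interpolate both orbits linearly:

$$x(t)=x^{k+1}+(s_{k+1}-t)v^k\ \text{ on }I_k,\qquad z(t)=z^{j+1}+(t_{j+1}-t)w^j\ \text{ on }J_j.$$

Let $t>t_n$ be interior to $I_k\cap J_j$, and put $\alpha=s_{k+1}-t$ and $\alpha'=t_{j+1}-t$. By monotonicity,

$$\begin{aligned}\frac12\frac{d}{dt}\|x(t)-z(t)\|^2&=-\langle v^k-w^j,\;x^{k+1}-z^{j+1}+\alpha v^k-\alpha'w^j\rangle\\&\le(\alpha+\alpha')\langle v^k,w^j\rangle\le(h_k+\lambda_j)a_kb_j.\end{aligned}$$

Let $\hat a=a_k$ on $I_k$ and $\hat b=b_j$ on $J_j$. We integrate from $t_n$, where $\|x(t_n)-z(t_n)\|\le h_ia_i$, and then use the Cauchy-Schwarz inequality and (2.18) for $b$:

$$\begin{aligned}\sup_{t\ge t_n}\|x(t)-z(t)\|^2&\le h_i^2a_i^2+2\sum_{k\ge i}h_ka_k\int_{I_k}\hat b+2\sum_{j\ge n}\lambda_jb_j\int_{J_j}\hat a\\&\le h_i^2a_i^2+C\,Q(b)^{1/2}\Big[\sum_{k\ge i}h_k^2a_k^2+\sum_{j\ge n}\Big(\int_{J_j}\hat a\Big)^2\Big]^{1/2}.\end{aligned}$$

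By (2.18) for $a$, the two sums in brackets are tails of convergent series. So the right side tends to zero as $n\to\infty$. For each $n$, the function $z(t)$ has a strong limit, because $T$ is $\lambda$-strong. Consequently $x(t)$ is Cauchy as $t\to\infty$, and $\{x^k\}$ converges strongly. □

**Corollary 2.7.** *Under (1.5), the following statements hold.*

(i) *With a fixed tolerance $\sigma\in(0,1)$, Algorithm 1.1 preserves strong convergence if and only if $\sup_{t>0}V(2t)/V(t)<\infty$. In particular, the answer does not depend on $\sigma$.*

(ii) *With given $\{\sigma_i\}$, it preserves strong convergence for all bounded $\{\mu_i\}$ if and only if $\sum\sigma_i^2<\infty$.*

(iii) *With given nonincreasing $\{\sigma_i\}$, it preserves strong convergence for all nonincreasing $\{\mu_i\}$ if and only if $\sigma_i=O(i^{-1/2})$.*

**Proof.** By Theorems 2.5 and 2.6, we only have to examine (1.6). In (i) we have $D(t)=\sigma t$, and the equivalence follows by iteration.

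Since $V$ is $1$-Lipschitz, (1.6) holds whenever $D/V$ is bounded. If $\sum\sigma_i^2<\infty$, this is so by the Cauchy-Schwarz inequality. Now let $\sigma_i\le M/\sqrt{i+1}$, with $\{\sigma_i\}$ nonincreasing and $\{\lambda_i\}$ nondecreasing. Chebyshev's sum inequality gives

$$D(t_n)\le\frac{t_n}n\sum_{i<n}\sigma_i\le\frac{2Mt_n}{\sqrt n}\le2MV(t_n).$$

For $t\in J_n$ it follows that $D(t)\le D(t_n)+(t-t_n)\le(2M+1)V(t)$. This proves sufficiency in (ii) and (iii).

For necessity we build $\{\lambda_i\}$ in stages, starting with $\lambda_0=1$. At stage $m$, given $\lambda_0,\dots,\lambda_{n-1}$, we choose $N>n$ and $\lambda_n,\dots,\lambda_{N-1}$ so that $D(t_N)\ge mV(t_N)$.

- In (ii), take $N$ with $\sum_{n\le i<N}\sigma_i^2>m^2$, and put $\lambda_i=1+A\sigma_i$ for $n\le i<N$. As $A\to\infty$, the ratio $D(t_N)/V(t_N)$ tends to the square root of this sum, so a large $A$ will do.
- In (iii), take $N\ge2n$ with $\sqrt N\sigma_N\ge2m$, and put $\lambda_i=\lambda_{n-1}$ for $n\le i<N$. Then $D(t_N)\ge\sigma_N\lambda_{n-1}N/2$ and $V(t_N)\le\lambda_{n-1}\sqrt N$.

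We end the stage with $\lambda_N=\lambda_{N-1}+D(t_N)$. Then $V(t_N+D(t_N))\ge D(t_N)\ge mV(t_N)$, so (1.6) fails. In both cases $\lambda_i\ge1$, and in (iii) the sequence $\{\lambda_i\}$ is nondecreasing. □

**Remark 2.8.** The condition in Corollary 2.7(i) holds for the most common parameters. If $\mu_i\asymp(i+1)^{-p}$ with $p\ge0$, then $V(t)^2\asymp t^{(2p+1)/(p+1)}$ for large $t$. If $\mu_{i+1}\le q\mu_i$ with $q<1$, then $V(t)\asymp t$.

Theorem 2.6 also has a consequence for the exact method. Of two step sequences that are bounded and bounded away from zero, each is admissible for the other when the tolerance is close enough to one. So if $T$ has a zero and is $h$-strong for one such sequence, it is $h$-strong for all of them.

**Remark 2.9.** The loss of strong convergence is due to the step length in (1.4). Suppose that $\bar\sigma<1/2$, and replace (1.4) by the extragradient step $x^{i+1}=x^i-\lambda_iv^i$ of [15]. Put $e^i=y^i-x^{i+1}=\lambda_i(v^i-d^i)$. By (1.3) and (2.5), $\|e^i\|\le q\|x^i-y^i\|$ with $q=\bar\sigma/(1-\bar\sigma)<1$. For a solution $\bar x$, monotonicity gives

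$$\|x^{i+1}-\bar x\|^2\le\|x^i-\bar x\|^2-\|x^i-y^i\|^2+\|e^i\|^2.$$

Hence $\sum\|e^i\|^2<\infty$, and Lemma 2.2 applies with $h=\lambda$. This variant therefore preserves strong convergence whether or not (1.6) holds.

## 3. Concluding Remarks

For bounded regularization parameters and tolerances bounded away from one, condition (1.6) describes exactly when the hybrid projection-proximal point algorithm inherits strong convergence from the exact method for all maximal monotone operators. A fixed tolerance is safe in convex minimization. It is also safe for all operators when the parameters are constant, or decrease polynomially or geometrically. For other parameters it can turn strong convergence into merely weak convergence, even for a firmly nonexpansive operator with a unique zero.

Our positive results assume that the exact method converges strongly from all starting points and indices. They make no claim when this is known for a single orbit. The operator in Theorem 2.5 comes from an abstract extension, and by Theorem 2.6 it cannot be a gradient. We do not know whether it can be chosen as the operator associated with a convex-concave saddle function.
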